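# Distribution-Free No-Harm Guarantees Imply Outcome Prediction, at an Optimal Quadratic Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the counterfactual no-harm criterion, a policy may make only a small fraction of individuals worse off. This fraction is never observed. It can be controlled through a *certificate*: a rule that predicts, for each treated individual, either failure without treatment or success with it. We ask whether a learner can be safe when such a rule cannot be learned. For binary outcomes and known propensity scores bounded away from zero and one, we show that it cannot, up to squaring the sample size. Suppose a learner uses $n$ observations and its harm guarantee holds for every outcome distribution. Then, at any fixed accuracy, a black-box audit with $O(n^2)$ further observations and polynomially many calls to the learner certifies the learner's own policy at the claimed harm level. The exponent two is optimal. The result extends to finite outcome sets and bounded harm functions. As a consequence, any list of untrusted learners can be turned into one safe learner that nearly matches every safe member of the list. Finally, in a family of trials where treatment harms nobody and treating everyone is optimal, safe and near-optimal policy learning is possible in polynomial time exactly when the untreated outcome is PAC learnable.

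## 1. Introduction

A treatment policy can raise the average outcome while making many individuals worse off. Li et al. (2023) therefore propose to maximize reward subject to a limit on the fraction negatively affected (FNA) by the policy. This fraction involves both potential outcomes, so they constrain an upper bound on it. Their guarantees are asymptotic and require consistent estimates of the outcome models.

Later work obtains guarantees that hold whatever the outcome distribution is (Ji et al., 2023; Jin & Egami, 2026). These methods rest on a simple observation. A treated individual is unharmed if she would have failed without treatment, and also if she succeeds with it. If we predict one of these two events for every treated individual, the rate of wrong predictions bounds the harm, and a trial can measure that rate. We call such a prediction rule a certificate. The methods are always valid, but they permit useful policies only when the predictions are good.

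It is natural to hope that prediction can be avoided. The criterion limits one aggregate number, and aggregates are often much easier to estimate than the functions behind them (Kong & Valiant, 2018). Indeed, Section 4.3 gives a safe learner that treats the whole population although it cannot predict the outcome of most individuals. So what does a no-harm guarantee require, in data and in computation?

We show that it requires prediction, and that the largest possible saving is a square root in the sample size. The proof uses the learner as a critic of an outcome model. Each candidate model defines a synthetic world in which its certificate is exact, and a safe learner must be safe there too. If the certificate fails on real data, the learner therefore distinguishes real from synthetic data. We convert this distinction into a better model. One batch of about $n$ observations lowers the logarithmic loss by order $1/n$, so this can happen only $O(n)$ times.

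Our contributions are as follows. All results on harm assume i.i.d. data, unconfoundedness, and known propensity scores bounded away from zero and one.

- We give an audit that turns any distribution-free harm guarantee into a certificate for the same policy, in every world. For a guarantee that holds with given confidence, $O(n^2)$ observations give a certificate within $O(n^{-1/2})$ of the claimed level, at a fixed small loss of confidence (Theorem 5.2).
- We prove that $\Omega(n^2)$ observations are necessary, even with unlimited computation and even if the policy may be changed (Theorem 5.5).
- We extend the audit to finite outcome sets and bounded harm functions (Theorem 5.6). The same argument lowers the sample cost of the refutation-to-learning reduction of Kothari & Livni (2018) from cubic to quadratic (Corollary 5.7).
- We show how to select safely among untrusted learners (Theorem 6.1). We also prove that, in a harm-free family of trials, efficient no-harm policy learning is equivalent to PAC learning. This holds even if safety is required only under the non-negative correlation condition of Li et al. (Theorem 6.2).

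## 2. Related Work

**Counterfactual Harm and Safe Policy Learning.** Kallus (2022) gives sharp bounds on the FNA, with inference that remains conservative under certain failures of the nuisance estimates. Li et al. (2023) and Wu et al. (2024) narrow the bounds by restricting the correlation between the potential outcomes. Ben-Michael et al. (2024), Wu et al. (2025) and Scauda et al. (2026) study optimal policies under harm penalties or constraints. Ji et al. (2023) use optimal transport duality to obtain valid bounds from arbitrary outcome models, and our certificates are their dual variables. Jin & Egami (2026) obtain finite-sample, distribution-free harm control in randomized experiments, with asymptotically optimal welfare when the outcome model is consistent. These works show that good predictions suffice. We prove a converse that applies to every distribution-free method.

**Testing, Refuting and Learning.** Shah & Peters (2020), Barber (2020) and Lee & Barber (2021) establish limits of distribution-free inference on conditional distributions. Kong & Valiant (2018) estimate predictability from far fewer observations than prediction needs. Our Proposition 4.2(b) and the birthday construction in Theorem 5.5 use ideas from this literature.

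The closest results are those of Vadhan (2017) and Kothari & Livni (2018). They convert an algorithm that distinguishes structured from uniformly random labels into a learner for a fixed concept class. They use a hybrid argument and boosting, and the latter reduction turns $n$ examples into $O(n^3/\epsilon^2)$. Our audit needs no concept class, preserves the claimed level separately in each world, and has the optimal exponent.

**Indistinguishable Models.** Building a model by repeatedly correcting it against distinguishers is the idea behind the hard-core and regularity lemmas (Impagliazzo, 1995; Trevisan et al., 2009; Vadhan & Zheng, 2013). It also underlies multicalibration (Hébert-Johnson et al., 2018) and outcome indistinguishability, including its multi-sample form (Dwork et al., 2021). We use this idea. Our update replaces the hybrid argument by the chain rule for logarithmic loss, followed by averaging of predictive distributions as in Barron (1987). Every position in a batch then contributes to the improvement, which yields the quadratic cost.

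## 3. Preliminaries

### 3.1. Notation and Setup

A unit has covariates $X$ in a standard Borel space $\mathcal X$, a treatment $T\in\{0,1\}$, and potential outcomes $Y(0),Y(1)\in\{0,1\}$, where 1 is the favorable outcome. We observe i.i.d. copies of $Z=(X,T,Y)$, where $Y=Y(T)$.

A *world* is a joint law $P$ of $(X,T,Y(0),Y(1))$ under which $(Y(0),Y(1))\perp\!\!\!\perp T\mid X$. Its *design* is the law of $(X,T)$. The propensity score $e(x)=\mathbb P(T=1\mid X=x)$ is known and lies in $[\underline e,1-\underline e]$ for some $\underline e>0$. The covariate law is unknown and unrestricted. Write $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$.

For a policy $\pi:\mathcal X\to[0,1]$, its harm and its gain over treating nobody are
$$
\mathrm{FNA}(\pi)=\mathbb E[\pi(X)Y(0)\{1-Y(1)\}],\qquad
G(\pi)=\mathbb E[\pi(X)\{Y(1)-c(X)-\rho Y(0)\}].
$$
The cost $c(x)\in[0,1]$ and the weight $\rho\in[0,1]$ are known. Up to a constant, $G$ is the reward of Li et al. (2023), which covers both CATE-based and recommendation-based learning. In Sections 4.3 and 6.2 and in Theorem 5.5, we take $c=0$ and $\rho=1$. We add a subscript $P$ when the world is not clear from context.

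Li et al. use the *correlation condition* $\operatorname{Cov}(Y(0),Y(1)\mid X)\ge0$. Under it, $\mathrm{FNA}(\pi)\le\mathbb E[\pi\mu_0(1-\mu_1)]$.

### 3.2. Harm Certificates

A *certificate* is a function $g:\mathcal X\to[0,1]$. The value $g(x)=1$ predicts $Y(0)=0$, and the value $g(x)=0$ predicts $Y(1)=1$. The *certified harm* is the rate of treated units with a wrong prediction:
$$
U(\pi,g)=\mathbb E\big[\pi(X)\{g(X)Y(0)+(1-g(X))(1-Y(1))\}\big]\in[0,1].
$$
Always $\mathrm{FNA}(\pi)\le U(\pi,g)$. Unlike the harm, $U(\pi,g)$ is the mean of an observable score,
$$
\xi(Z;\pi,g)=\pi(X)\left\{\frac{(1-T)\,g(X)Y}{1-e(X)}+\frac{T\,(1-g(X))(1-Y)}{e(X)}\right\}\in[0,1/\underline e].
$$
Anyone holding a fresh sample can therefore check a certificate.

A *forecaster* $q(y\mid x,t)$ is a conditional distribution of the outcome. Put $\tilde\mu_t(x)=q(1\mid x,t)$, and define its certificate by
$$
g_q(x)=\mathbb 1\{\tilde\mu_0(x)\le1-\tilde\mu_1(x)\}.
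$$
Its *synthetic world* $P_q$ has the real design and the outcomes
$$
Y(0)=\mathbb 1\{\nu\le\tilde\mu_0(X)\},\qquad Y(1)=\mathbb 1\{\nu>1-\tilde\mu_1(X)\},
$$
where $\nu$ is an independent uniform variable on $[0,1]$. In this world the certificate is exact:
$$
\mathrm{FNA}_{P_q}(\pi)=\mathbb E[\pi\min\{\tilde\mu_0,1-\tilde\mu_1\}]=U_{P_q}(\pi,g_q)\quad\text{for every }\pi. \tag{1}
$$

## 4. Safe Learners and the Relation to Outcome Prediction

### 4.1. Safe Learners

A *learner* $\mathcal A$ maps any $n$ observations and a random seed to a policy $\hat\pi$ and a claimed harm level $\hat\lambda\in[0,1]$. In policy learning, $\hat\lambda$ is a prescribed constant $\lambda$. For an upper confidence bound on the FNA, $\hat\pi\equiv1$ and $\hat\lambda$ is the bound. When the learner is trained in world $P$, write
$$
\mathrm{Exc}(P)=\mathbb E[\mathrm{FNA}_P(\hat\pi)-\hat\lambda],\qquad
\mathrm{Fail}(P)=\mathbb P(\mathrm{FNA}_P(\hat\pi)>\hat\lambda).
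$$

**Definition 4.1 (Distribution-free safety).** Fix a design. The learner is *safe on average* if $\mathrm{Exc}(P)\le0$ for every world with that design. It is *safe with confidence* $1-\alpha$ if $\mathrm{Fail}(P)\le\alpha$ for every such world. When $\hat\lambda\equiv\lambda$, we say *$\lambda$-safe*.

Safety on average is the guarantee of Jin & Egami (2026). Neither notion restricts how the learner works.

### 4.2. Learners That Use the Correlation Condition Are Covered

**Proposition 4.2.** *Fix a design. Suppose a learner has expected harm at most $\lambda$ in every world with that design that satisfies the correlation condition.*

*(a) It is $\sqrt\lambda$-safe on average.*

*(b) If $X$ has no atoms, it is $\lambda$-safe on average.*

This does not contradict the consistency theorems of Li et al. (2023), which also assume consistent outcome models.

### 4.3. A Safe Learner Can Use Too Few Observations to Predict

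For a function $f:\mathcal X\to\{0,1\}$ and a covariate law, define the *rescue world* $P^f$ by
$$
e\equiv\tfrac12,\qquad Y(0)=f(X),\qquad Y(1)=\max\{f(X),\zeta\},
$$
where $\zeta$ is an independent fair coin. Treatment rescues half of those who would fail and harms nobody. The correlation condition holds, the bound of Li et al. is zero, and treating everyone is optimal.

Now let $\mathcal X=\{1,\dots,K\}$. The *collision learner* looks for a control success and a treated failure with the same covariate value. If it finds such a pair, it treats nobody. Otherwise it treats everyone.

In a rescue world it always treats everyone. By the birthday effect, order $\sqrt K$ observations make it safe at any fixed level. Yet under uniform covariates it has then seen a vanishing fraction of the values of $f$. The next section shows that this example is extremal.

## 5. Proposed Audit of the Counterfactual No-Harm Criterion

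We state the audit for a general finite outcome set $\mathcal Y$. Write an observation as $Z=(V,Y)$, where $V=(X,T)$, and put $\ell=\log|\mathcal Y|+1/4$. For binary outcomes, $\ell<1$.

Suppose that each forecaster $q$ comes with a statistic $B_q(z_1,\dots,z_s;\omega)\in[0,1]$, where $\omega$ is a random seed. Let $b(q)$ be its mean on $s$ real observations. Let $\tilde b(q)$ be its mean when the $V_i$ are real and the outcomes are drawn independently from $q(\cdot\mid V_i)$.

> **Algorithm 1 (Audit).** The inputs are the statistics $B_q$, the batch size $s$, and the number of rounds $m$. Set $\eta=\min\{1,\sqrt{s\ell/m}\}$, and let $q^{(1)}$ be uniform on $\mathcal Y$. For $r=1,\dots,m$, with $q=q^{(r)}$:
>
> **Step 1.** Draw a fresh batch $Z_1,\dots,Z_s$ and a seed $\omega$. For $a\le m$ and $i\le s$, independently draw $\tilde Y_i^a\sim q(\cdot\mid V_i)$, and put $\tilde Z_i^a=(V_i,\tilde Y_i^a)$.
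>
> **Step 2.** For each position $j\le s$, define
> $$
> W_j(v,y)=1+\frac\eta m\sum_{a=1}^mB_q\big(Z_1,\dots,Z_{j-1},(v,y),\tilde Z^a_{j+1},\dots,\tilde Z^a_s;\omega\big),
> $$
> $$
> q_j(y\mid v)=\frac{q(y\mid v)W_j(v,y)}{\sum_{y'}q(y'\mid v)W_j(v,y')}.
> $$
>
> **Step 3.** Set $q^{(r+1)}=s^{-1}\sum_{j=1}^sq_j$.
>
> Return $q^{(r)}$ for a uniformly random $r\in\{1,\dots,m\}$.

The audit uses $N=ms$ observations.

**Lemma 5.1 (Simulation).** *For every data distribution and every family of statistics, the output $q$ of Algorithm 1 satisfies*
$$
\mathbb E\,b(q)\le\mathbb E\,\tilde b(q)+2s\sqrt{\ell/N}.
$$

We apply the lemma to a statistic that trains the learner on part of the batch and checks the certificate $g_q$ on the rest. A *call* trains the learner once and evaluates its policy at up to $n$ points.

**Theorem 5.2 (Main result 1).** *Let outcomes be binary, and let $\mathcal A$ be any learner that uses $n$ observations. In each part below there is an audit that knows $e$, draws $N$ observations, makes $O(N^3)$ calls to $\mathcal A$, and returns a forecaster $q$. Evaluating $q$ takes $O(N^2)$ calls, and all other work is polynomial. Let $(\hat\pi,\hat\lambda)$ be the output of $\mathcal A$ on an independent sample. The following hold in every world.*

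*(a) If $N$ is a multiple of $n+1$, then*
$$
\mathbb E[U(\hat\pi,g_q)-\hat\lambda]\le\mathbb E[\mathrm{Exc}(P_q)]+\frac{4(n+1)}{\underline e\sqrt N}.
$$

*(b) If $N$ is a multiple of $2n$ and $\gamma\in(0,1)$ is given, then*
$$
\mathbb P\left(U(\hat\pi,g_q)>\hat\lambda+\frac1{\underline e}\sqrt{\frac{2\log(1/\gamma)}n}\right)\le\mathbb E[\mathrm{Fail}(P_q)]+2\gamma+\frac{4n}{\sqrt N}.
$$

*In particular, if $\mathcal A$ is safe on average for the real design, the first term on the right of (a) is at most zero. If it is safe with confidence $1-\alpha$ and $N\ge16n^2/\gamma^2$, the right side of (b) is at most $\alpha+3\gamma$.*

The audit leaves the policy unchanged, so no reward is lost. It supplies a prediction rule that accounts for the learner's claim.

**Remark 5.3 (Certify or refute).** The two inequalities hold for unsafe learners as well. Whenever the certificate misses the claim by more than the stated error, the learner violates its claim on average over the worlds $P_q$. These worlds are explicit and can be simulated from covariate data. Safety is used in no other world.

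**Remark 5.4 (Estimated propensities).** Suppose the audit uses a fixed estimate $\hat e\in[\underline e,1-\underline e]$. This changes the mean of $\xi$ by at most $\mathbb E|\hat e(X)-e(X)|/\underline e$ in both the real and the synthetic world. Part (a) then holds with twice this amount added.

The quadratic cost cannot be improved.

**Theorem 5.5 (Main result 2).** *Fix $\lambda\in(0,1/4)$ and $\alpha\in(0,1/2]$. Let*
$$
K=\left\lfloor\frac{\lambda^2n^2}{16\log(2/\alpha)}\right\rfloor,
$$
*and let $n$ be large enough that $n\le2K$.*

*(a) For every design on $\{1,\dots,K\}$ with $e\equiv1/2$, the collision learner is $\lambda$-safe, both on average and with confidence $1-\alpha$. It treats everyone in every rescue world.*

*(b) Let $X$ be uniform and let $f$ be uniformly random. The collision learner has expected gain $1/4$ in $P^f$. Every procedure that maps $N$ observations from $P^f$ to a pair $(\pi,g)$ satisfies*
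$$
\mathbb E[G(\pi)-U(\pi,g)]\le\frac N{2K}.
$$

*Hence matching the collision learner's expected gain and its level $\lambda$, each to within $\epsilon$ in every rescue world, requires $N\ge2K(1/4-\lambda-2\epsilon)$. For fixed $\epsilon<(1/4-\lambda)/2$, this is $\Omega(n^2)$.*

The audit also applies beyond binary outcomes. Let $\mathcal Y$ be finite and let $h:\mathcal Y^2\to[0,1]$ be a harm function. An example is $h(y,y')=\mathbb 1\{y'<y\}$ for an ordinal outcome. Replace the FNA by $\mathbb E[\pi(X)h(Y(0),Y(1))]$. A certificate is now a pair $\phi_0,\phi_1:\mathcal X\times\mathcal Y\to[0,1]$ with
$$
\phi_0(x,y)+\phi_1(x,y')\ge h(y,y')\quad\text{for all }x,y,y',
$$
and the certified harm is $\mathbb E[\pi(X)\{\phi_0(X,Y(0))+\phi_1(X,Y(1))\}]$.

**Theorem 5.6 (Finite outcomes and general harm).** *In this setting, each forecaster $q$ determines a certificate and a synthetic world through one transport linear program per covariate value. With these, Theorem 5.2 holds with $N/\ell$ in place of $N$ in the error terms, and with $|\mathcal Y|$ times as many calls.*

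Thus, up to squaring the sample size, every distribution-free upper confidence bound on $\mathbb E\,h(Y(0),Y(1))$ is matched by a dual bound of the kind used by Ji et al. (2023).

Lemma 5.1 has a consequence outside causal inference. Fix a covariate law and a class $\mathcal C$ of $\{0,1\}$-valued functions. A *$\delta$-refuter* receives $n$ i.i.d. pairs $(X,\sigma)$ with $\sigma\in\{-1,1\}$. It accepts with probability at most $1/3$ if $\sigma$ is an independent fair sign. It accepts with probability at least $2/3$ if $\sup_{f\in\mathcal C}\mathbb E[(2f(X)-1)\sigma]\ge\delta$.

**Corollary 5.7 (Refutation to learning).** *Given a $\delta$-refuter and $\epsilon\in(0,1)$, there is an algorithm that uses $O((n+\epsilon^{-2})^2)$ examples $(X,Y)$ with that covariate law and polynomially many calls to the refuter. For any conditional law of $Y\in\{0,1\}$, with probability at least $2/3$ it returns a classifier with error at most $\inf_{f\in\mathcal C}\mathbb P(f(X)\ne Y)+\delta+\epsilon$.*

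## 6. Trustworthy No-Harm Policy Learning

### 6.1. Learning from Untrusted Learners

Held-out data cannot measure the harm of a policy, so ordinary validation cannot choose among no-harm learners. Auditing them first makes validation possible.

**Theorem 6.1 (Safe selection).** *Let outcomes be binary, and let $\lambda,\epsilon,\delta\in(0,1)$. Let $\mathcal A_1,\dots,\mathcal A_M$ be arbitrary learners that each use at most $n$ observations, with outputs $\hat\pi_1,\dots,\hat\pi_M$. There is a learner that uses*
$$
O\big(n^2\,\underline e^{-2}(\lambda\epsilon)^{-4}\log(2M/\delta)\big)
$$
*observations and polynomially many calls, and returns a pair $(\pi^\star,g^\star)$. In every world, with probability at least $1-\delta$:*

*(a) $\mathrm{FNA}(\pi^\star)\le U(\pi^\star,g^\star)\le\lambda$;*

*(b) $G(\pi^\star)\ge\mathbb E\,G(\hat\pi_k)-\epsilon$ for every $k$ such that $\mathcal A_k$ is $\lambda$-safe on average for the real design.*

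The procedure does not need to know which learners are safe.

### 6.2. The Computational Cost of No Harm

Let $\mathcal C=(\mathcal C_d)$, where $\mathcal C_d$ is a class of Boolean functions on $\{0,1\}^d$. An *efficient no-harm learner for $\mathcal C$* takes $\lambda\in(0,1)$ as input and meets three requirements.

1. Training and policy evaluation take time polynomial in $d$ and $1/\lambda$.
2. Its expected harm is at most $\lambda$ in every world with $e\equiv1/2$ that satisfies the correlation condition.
3. Its expected gain is within $\lambda$ of the optimum in every rescue world $P^f$ with $f\in\mathcal C_d$, under every covariate law.

**Theorem 6.2 (Main result 3).** *An efficient no-harm learner for $\mathcal C$ exists if and only if $\mathcal C$ is PAC learnable in polynomial time, with arbitrary polynomial-time hypotheses. When one exists, it can be chosen to be $\lambda$-safe on average without the correlation condition.*

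In a rescue world, reward maximization requires no learning, and every policy is harmless. The whole difficulty comes from having to guarantee this.

For example, polynomial-size Boolean formulas are not PAC learnable in polynomial time unless RSA can be inverted in polynomial time (Kearns & Valiant, 1994). Under that hardness assumption, this class has no efficient no-harm learner. Polynomially many observations do suffice with unlimited computation: use empirical risk minimization in the construction of Appendix C.2.

## 7. Conclusion

This paper shows that, with known propensities and finite outcomes, every distribution-free no-harm guarantee can be converted into an explicit outcome prediction. The conversion takes polynomially many calls and quadratically many observations, and the exponent is optimal. It allows untrusted learners to be audited, and it ties the computational cost of safety to PAC learning.

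The results have limitations. They concern guarantees that hold for all outcome distributions, or for all that satisfy the correlation condition. They give no lower bound for guarantees that also assume smooth or parametric outcome models. Optimality is proved in $n$, but not in the accuracy or confidence parameters. The audit is computationally expensive, and we report no experiments. Continuous outcomes and adaptive designs remain open.

## A. Proofs in Section 4

*Proof of Proposition 4.2.* (a) Given a world $P$, let $P'$ have the same design and the same $\mu_0,\mu_1$, with conditionally independent potential outcomes. It satisfies the correlation condition and has the same observed law as $P$. Since $\min\{a,b\}\le\sqrt{ab}$ and $\pi\le1$,
$$
\mathrm{FNA}_P(\pi)\le\mathbb E[\pi\min\{\mu_0,1-\mu_1\}]\le\sqrt{\mathbb E[\pi\mu_0(1-\mu_1)]}=\sqrt{\mathrm{FNA}_{P'}(\pi)}.
$$
Take $\pi=\hat\pi$ and apply Jensen's inequality over the training sample.

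(b) Represent the outcomes in $P$ as $(Y(0),Y(1))=F(X,\nu)$, where $\nu$ is uniform on $[0,1]$ and independent of $(X,T)$. Partition $\mathcal X$ into $k$ cells of equal probability. For $u\in[0,1]^k$, define a world with outcomes $F(X,u_i)$ on cell $i$. These outcomes are determined by $X$, so the correlation condition holds and the expected harm is at most $\lambda$.

Now draw $u$ uniformly, and draw $n$ training units and one test unit. On the event that they occupy distinct cells, their joint law is the same as under $P$. The expected harm under $P$ is therefore at most $\lambda+\binom{n+1}2/k$. Let $k\to\infty$. □

## B. Proofs in Section 5

### B.1. Proof of Lemma 5.1

Let $\mathcal L(q)=-\mathbb E\log q(Y\mid V)\ge0$, where the expectation is over a fresh real observation. All forecasters in the algorithm are bounded away from zero, so their losses are finite. Put $\Delta=s\ell/m$. The claim is trivial if $\Delta\ge1/4$. Assume $\Delta<1/4$, so that $\eta=\sqrt\Delta$.

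Fix a round and condition on all earlier rounds. Write $q=q^{(r)}$ and $q^+=q^{(r+1)}$.

**Step 1: one position.** The function $W_j$ is built from $\omega$, from $Z_1,\dots,Z_{j-1}$, and from the $\tilde Z_i^a$ with $i>j$. It is therefore independent of $Z_j$, and $Z_j$ serves as a fresh observation for $q_j$. With $D_j=\sum_yq(y\mid V_j)W_j(V_j,y)$, this gives
$$
\mathbb E[\mathcal L(q)-\mathcal L(q_j)]=\mathbb E\log\frac{q_j(Y_j\mid V_j)}{q(Y_j\mid V_j)}=\mathbb E\log W_j(Z_j)-\mathbb E\log D_j. \tag{2}
$$

For $0\le j\le s$, let $\mathcal F_j$ be generated by $\omega,V_1,\dots,V_s,Y_1,\dots,Y_j$, and define
$$
H_j=1+\eta\,\mathbb E\big[B_q(Z_1,\dots,Z_j,\tilde Z^1_{j+1},\dots,\tilde Z^1_s;\omega)\mid\mathcal F_j\big].
$$
Averaging position $j$ against $q(\cdot\mid V_j)$ is the same as giving it a synthetic outcome. Hence
$$
\mathbb E[W_j(Z_j)\mid\mathcal F_j]=H_j,\qquad\mathbb E[D_j\mid\mathcal F_{j-1}]=H_{j-1}.
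$$
By Jensen's inequality, $\mathbb E\log D_j\le\mathbb E\log H_{j-1}$.

Given $\mathcal F_j$, the variable $W_j(Z_j)-1$ is an average of $m$ independent variables in $[0,\eta]$. Its conditional variance is thus at most $\eta^2/(4m)$. For $u,H\ge1$, Taylor's theorem gives
$$
\log u\ge\log H+\frac{u-H}H-\frac{(u-H)^2}2.
$$
It follows that $\mathbb E\log W_j(Z_j)\ge\mathbb E\log H_j-\eta^2/(8m)$. Substituting in (2),
$$
\mathbb E[\mathcal L(q)-\mathcal L(q_j)]\ge\mathbb E\log H_j-\mathbb E\log H_{j-1}-\frac{\eta^2}{8m}. \tag{3}
$$

**Step 2: one round.** By convexity, $\mathcal L(q^+)\le s^{-1}\sum_j\mathcal L(q_j)$. Summing (3) over $j$ gives
$$
s\,\mathbb E[\mathcal L(q)-\mathcal L(q^+)]\ge\mathbb E\log H_s-\mathbb E\log H_0-\frac{s\eta^2}{8m}.
$$
Here $H_s=1+\eta B_q(Z_1,\dots,Z_s;\omega)$. By concavity, $\log(1+\eta u)\ge u\log(1+\eta)$ on $[0,1]$, so $\mathbb E\log H_s\ge b(q)\log(1+\eta)$. Also $\mathbb E\log H_0\le\mathbb E[H_0-1]=\eta\,\tilde b(q)$. Since $\eta\le1$,
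$$
b(q)\log(1+\eta)\le\eta\,\tilde b(q)+s\,\mathbb E[\mathcal L(q)-\mathcal L(q^+)]+\frac s{8m}. \tag{4}
$$

**Step 3: all rounds.** Take expectations in (4) and average over $r=1,\dots,m$. The losses telescope, with $\mathcal L(q^{(1)})=\log|\mathcal Y|$ and $\mathcal L(q^{(m+1)})\ge0$. For the returned forecaster,
$$
\log(1+\eta)\,\mathbb E\,b(q)\le\eta\,\mathbb E\,\tilde b(q)+\frac sm\Big(\log|\mathcal Y|+\frac18\Big)\le\eta\,\mathbb E\,\tilde b(q)+\Delta.
$$
Finally, use $\log(1+\eta)\ge\eta/(1+\eta/2)$ and $\tilde b\le1$:
$$
\mathbb E\,b(q)\le\mathbb E\,\tilde b(q)+\frac\eta2+\frac\Delta\eta+\frac\Delta2\le\mathbb E\,\tilde b(q)+2\sqrt\Delta.
$$
Since $\sqrt\Delta=s\sqrt{\ell/N}$, the proof is complete. □

**Finite precision.** An update changes each probability by a factor between $1/2$ and $2$. We may therefore round each new forecast to $O(m+\log|\mathcal Y|)$ bits while increasing its loss by at most $1/(8m)$. This adds $s/(8m)$ in Step 3, which the definition of $\ell$ already allows. The last bound also holds for any rational $\eta\in[\sqrt\Delta,\tfrac32\sqrt\Delta]$.

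### B.2. Proofs of Theorems 5.2 and 5.6

*Proof of Theorem 5.2.* Data with real $(X,T)$ and outcomes drawn from $q$ have exactly the observed law of $P_q$. In both parts, $B_q$ trains $\mathcal A$ on the first $n$ positions with seed $\omega$ to obtain $(\hat\pi,\hat\lambda)$.

(a) Take $s=n+1$ and
$$
B_q=\frac{\underline e}2\{\xi(Z_{n+1};\hat\pi,g_q)+1-\hat\lambda\}\in[0,1].
$$
For fixed $q$, unbiasedness of $\xi$ and identity (1) give
$$
b(q)=\frac{\underline e}2\{1+\mathbb E[U(\hat\pi,g_q)-\hat\lambda]\},\qquad
\tilde b(q)=\frac{\underline e}2\{1+\mathrm{Exc}(P_q)\}.
$$
Apply Lemma 5.1 with $\ell<1$ and multiply by $2/\underline e$.

(b) Take $s=2n$ and $\epsilon_n=\underline e^{-1}\sqrt{\log(1/\gamma)/(2n)}$. Let $\bar\xi$ be the average of $\xi(Z_i;\hat\pi,g_q)$ over the last $n$ positions, and set
$$
B_q=\mathbb 1\{\bar\xi>\hat\lambda+\epsilon_n\}.
$$
Condition on the first $n$ positions and the seed. By Hoeffding's inequality, in either world, $\bar\xi$ deviates from its mean by more than $\epsilon_n$ in a given direction with probability at most $\gamma$. In $P_q$ that mean is $\mathrm{FNA}_{P_q}(\hat\pi)$, by (1). In the real world it is $U(\hat\pi,g_q)$. Hence, for fixed $q$,
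$$
\tilde b(q)\le\mathrm{Fail}(P_q)+\gamma,\qquad
b(q)\ge\mathbb P\big(U(\hat\pi,g_q)>\hat\lambda+2\epsilon_n\big)-\gamma.
$$
Lemma 5.1 gives the claim.

*Computation.* In both parts, $B_q$ takes one call and depends on $q$ only through its forecasts at the covariate values in the input. In round $r$, store the batch, the seed, the synthetic outcomes, and both arms' forecasts of $q^{(r)}$ at the batch's covariate values.

To evaluate the forecaster at a new $x$, pass through the rounds in order while keeping the current forecasts at $x$. Each round needs $2|\mathcal Y|sm$ evaluations of $B_q$, and these use only stored forecasts and the current ones at $x$. There is thus no recursive growth, and one evaluation takes at most $2|\mathcal Y|sm^2=O(N^2)$ calls. Training requires $N$ such evaluations. □

*Proof of Theorem 5.6.* At each $x$, maximize the mean of $h$ over all couplings of $q(\cdot\mid x,0)$ and $q(\cdot\mid x,1)$. Choose an optimal coupling and an optimal dual pair $(\phi_0,\phi_1)$ by a fixed measurable rule. The coupling defines $P_q$.

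We may normalize the dual pair as follows. First replace $\phi_0(y)$ by $\max_{y'}\{h(y,y')-\phi_1(y')\}$, whose range has length at most one. Next shift the two functions by opposite constants so that $\min\phi_0=0$. Finally replace $\phi_1(y')$ by $\max_y\{h(y,y')-\phi_0(y)\}$. These operations preserve feasibility and do not increase the dual objective. Afterwards both functions take values in $[0,1]$.

By linear programming duality, harm and certified harm agree in $P_q$ for every policy, as in (1). The score
$$
\xi=\frac{\pi(X)\phi_T(X,Y)}{Te(X)+(1-T)(1-e(X))}
$$
is unbiased for the certified harm and lies in $[0,1/\underline e]$. The proof of Theorem 5.2 uses only these facts, and Lemma 5.1 supplies the factor $\ell$. □

### B.3. Proof of Theorem 5.5

(a) In a rescue world, a control success at $x$ implies $f(x)=1$. No treated unit at $x$ can then fail, so the learner treats everyone.

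Now consider any world with $e\equiv1/2$. Put
$$
\kappa_x=\min\{\mathbb P(X=x,T=0,Y=1),\ \mathbb P(X=x,T=1,Y=0)\},\qquad w=2\sum_x\kappa_x.
$$
Then $\mathrm{FNA}(1)\le\mathbb E\min\{\mu_0,1-\mu_1\}=w\le1$. Let $p_n$ be the probability that the learner treats everyone.

This probability is non-increasing in the sample size. A Poisson variable with mean $n$ is at most $n$ with probability at least $1/2$. So $p_n$ is at most twice the corresponding probability for a Poisson sample size, under which all cell counts are independent. Therefore
$$
p_n\le2\prod_x\{1-(1-e^{-n\kappa_x})^2\}=2\exp\Big\{-\sum_x\psi(n\kappa_x)\Big\},\qquad\psi(u)=u-\log(2-e^{-u}).
$$
The function $\psi$ is convex, because $\psi'(u)=1-1/(2e^u-1)$ is increasing. On $[0,1]$ it satisfies $\psi(u)\ge(1-e^{-u})^2\ge u^2/4$. Since $nw/(2K)\le1$, Jensen's inequality gives
$$
p_n\le2\exp\Big\{-K\psi\Big(\frac{nw}{2K}\Big)\Big\}\le2\exp\Big\{-\frac{n^2w^2}{16K}\Big\}.
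$$

If $w\le\lambda$, the harm never exceeds $\lambda$. If $w>\lambda$, the choice of $K$ gives $p_n\le\alpha$. This proves safety with confidence $1-\alpha$. Moreover, $ue^{-u^2}\le1/2$ for $u\ge0$, so the expected harm is at most $wp_n\le4\sqrt K/n\le\lambda$.

(b) In $P^f$,
$$
G(\pi)=\tfrac12\mathbb E[\pi(1-f)],\qquad
U(\pi,g)=\mathbb E[\pi gf]+\tfrac12\mathbb E[\pi(1-g)(1-f)]. \tag{5}
$$
The gain of treating everyone thus has mean $1/4$ over $f$. Also,
$$
G(\pi)-U(\pi,g)=\frac1{2K}\sum_x\pi(x)g(x)\{1-3f(x)\}.
$$
Condition on the data and the procedure's seed. At a value $x$ absent from the data, $f(x)$ is still a fair coin, so that summand has non-positive mean. At most $N$ values appear in the data, and each contributes at most $1/(2K)$. This proves the bound.

A procedure that matches gain and level to within $\epsilon$ has $\mathbb E[G-U]\ge1/4-\lambda-2\epsilon$, which gives the final claim. □

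### B.4. Proof of Corollary 5.7

Apply Lemma 5.1 with $V=X$ and $s=n+k$, where $k=\lceil C\epsilon^{-2}\rceil$ for a large absolute constant $C$. Write $q(x)=q(1\mid x)$, $f_q=\mathbb 1\{q\ge1/2\}$, and $\bar f=2f-1$.

Relabel the first $n$ examples with random signs $\sigma_i$ of conditional mean $Y_i-q(X_i)$, in the manner of Kalai & Kanade (2009). Set $B_q=1$ if the refuter accepts these examples, or if the average of $\bar f_q(X)\{q(X)-Y\}$ over the last $k$ examples exceeds $\epsilon/4$. Otherwise set $B_q=0$.

With synthetic outcomes, the signs are fair and independent of the covariates, and the average has mean zero. Hoeffding's inequality gives $\tilde b(q)\le1/3+1/60$. Call $q$ *bad* if, under the real distribution,
$$
\sup_{f\in\mathcal C}\mathbb E[\bar f\,(Y-q)]\ge\delta\qquad\text{or}\qquad\mathbb E[\bar f_q\,(q-Y)]>\epsilon/2.
$$
In either case $b(q)\ge2/3$. With $N=1600s^2$, Lemma 5.1 shows that the output is bad with probability at most $\frac32(\frac13+\frac1{60}+\frac1{20})=0.6$.

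If $q$ is not bad, then for every $f\in\mathcal C$,
$$
\mathbb E[\bar f(Y-\tfrac12)]\le\delta+\mathbb E[\bar f_q(q-\tfrac12)]\le\delta+\frac\epsilon2+\mathbb E[\bar f_q(Y-\tfrac12)].
$$
Since $\mathbb P(f(X)\ne Y)=\frac12-\mathbb E[\bar f(Y-\frac12)]$, the error of $f_q$ is within $\delta+\epsilon/2$ of the best error in $\mathcal C$.

Run four independent audits and choose the best classifier on $O(\epsilon^{-2})$ fresh examples. This selection loses at most $\epsilon/2$ with probability at least $0.9$. The total failure probability is at most $0.6^4+0.1<1/3$. The number of calls is polynomial, as in Appendix B.2. □

## C. Proofs in Section 6

### C.1. Proof of Theorem 6.1

Put $\kappa=\lambda\epsilon/7$, and give every learner the claimed level $\lambda$. Choose $N=O(n^2\underline e^{-2}\kappa^{-2})$ so that the error term in Theorem 5.2(a) is at most $\kappa$.

For each $k$, run $J=O(\kappa^{-2}\log(2M/\delta))$ independent copies of training and audit, obtaining pairs $(\pi_{kj},g_{kj})$. Different learners may share the same data. Define
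$$
\bar\pi_k=\frac1J\sum_j\pi_{kj},\qquad\bar g_k=\frac{\sum_j\pi_{kj}g_{kj}}{\sum_j\pi_{kj}},
$$
with $0/0=0$. Then $U_k=U(\bar\pi_k,\bar g_k)$ and $G_k=G(\bar\pi_k)$ are averages of $J$ independent bounded variables. Compute inverse probability weighted estimates $\hat U_k,\hat G_k$ from $O(\underline e^{-2}\kappa^{-2}\log(2M/\delta))$ fresh observations.

By Hoeffding's inequality and a union bound, the following event has probability at least $1-\delta$: for all $k$, both $U_k$ and $G_k$ are within $\kappa$ of their means, and both estimates are within $\kappa$ of their targets. We work on this event.

Let $a_k=\min\{1,\lambda/(\hat U_k+\kappa)\}$. Return $(a_k\bar\pi_k,\bar g_k)$ for the index $k$ that maximizes $a_k\hat G_k$. Every candidate has certified harm $a_kU_k\le\lambda$, which proves (a).

If $\mathcal A_k$ is $\lambda$-safe on average, Theorem 5.2(a) gives $U_k\le\lambda+2\kappa$. Hence $\hat U_k+\kappa\le\lambda+4\kappa$ and $a_k\ge1-4\kappa/\lambda$. Since $G_k\le1$,
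$$
G(\pi^\star)\ge a_kG_k-2\kappa\ge\mathbb E\,G(\hat\pi_k)-3\kappa-\frac{4\kappa}\lambda\ge\mathbb E\,G(\hat\pi_k)-\epsilon.
$$
This proves (b). □

### C.2. Proof of Theorem 6.2

*No-harm learning implies PAC learning.* From labeled examples $(X,f(X))$, we can simulate observations from $P^f$ by tossing coins for $T$ and $\zeta$. Run the no-harm learner with parameter $\lambda$.

By Proposition 4.2(a), it is $\sqrt\lambda$-safe on average. Apply Theorem 5.2(a) with claimed level $\sqrt\lambda$ and $N=O(n^2/\lambda)$. In polynomial time, this gives a certificate $g$ with $\mathbb E\,U(\hat\pi,g)\le2\sqrt\lambda$.

Put $\tilde f=1-\hat\pi g$. Pointwise,
$$
|\tilde f-f|=\hat\pi gf+\hat\pi(1-g)(1-f)+(1-\hat\pi)(1-f).
$$
By (5), the mean of this expression over $X$ is at most $2U(\hat\pi,g)+2\{G(1)-G(\hat\pi)\}$. Averaging over training and audit gives at most $4\sqrt\lambda+2\lambda\le6\sqrt\lambda$.

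Thresholding $\tilde f$ at $1/2$ yields a polynomial-time hypothesis with expected error at most $12\sqrt\lambda$. Taking $\lambda=(\epsilon\delta/12)^2$ and applying Markov's inequality gives error at most $\epsilon$ with probability at least $1-\delta$.

*PAC learning implies no-harm learning.* Since $e\equiv1/2$, the control units are i.i.d. copies of $(X,Y(0))$. Draw enough units that, except with probability $\lambda/4$, there are enough controls for the two steps below. If there are not, treat nobody.

First, run the PAC learner with accuracy $\lambda/6$ and failure probability $\lambda/4$ to obtain $\hat f$. Stop the learner and its hypothesis at their polynomial time bounds, with default value $\hat f=1$, so that both are defined in every world.

Second, use fresh controls to estimate
$$
U(1-\hat f,1)=\mathbb P(\hat f(X)=0,\ Y(0)=1)
$$
to within $\lambda/6$, with failure probability at most $\lambda/4$. Return $\hat\pi=1-\hat f$ if the estimate is at most $\lambda/3$, and treat nobody otherwise.

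In every world with $e\equiv1/2$, the harm is at most $\lambda/2$ unless the estimate is inaccurate. The expected harm is therefore at most $3\lambda/4$.

In $P^f$ with $f\in\mathcal C_d$, except with probability $3\lambda/4$, the hypothesis has error at most $\lambda/6$ and is accepted. By (5), the gain is then within $\lambda/12$ of the optimum. The shortfall never exceeds $1/2$, so its expectation is at most $\lambda/12+3\lambda/8\le\lambda$. □
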